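\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{H\arabic{cond}}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\spt}{\mathrm{spt}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\hb}{\widehat\beta}

\begin{document}
\begin{center}
  {\large\bf\boldmath A short proof of the coherence bound for
  $\ell_1$-regularized estimation in sparse nonlinear models}\\[1.5ex]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  In \cite{chi:l1}, Chi bounded the $\ell_2$ error of
  $\ell_1$-regularized estimators for sparse nonlinear models under a
  coherence condition on the design.  This note derives the bound, with
  the same hypotheses and a smaller constant, from a single weighted sum
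  over the entries of the Gram matrix.  The proof does not sort the
  coordinates of the error, enlarge the support, or estimate any part of
  the error in advance.

  \medbreak\noindent
  \textit{Keywords and phrases.} Coherence, Lasso, restricted
  eigenvalue, sparsity, nonlinear regression.

  \medbreak\noindent
  \textit{AMS subject classification.} Primary 62J07; secondary 62J02.
\end{abstract}

\section{Introduction}
Let a response $y\in\Reals^n$ be generated by
\begin{align*}
  y=f(X\beta)+\epsilon, \qquad X\in\Reals^{n\times p},\quad
  \beta\in\Reals^p,
\end{align*}
with a nonrandom design $X$, a random error $\epsilon$, and a known
function $f$ acting on each coordinate.  Write
$\spt(\beta)=\{i:\beta_i\ne0\}$ and $s=|\spt(\beta)|$.  When $s$ is small
compared with $p$, it is natural to estimate $\beta$ by
\begin{align}\label{eq:est}
  \hb\in\mathop{\arg\min}_{v\in D}\,
  \bigl[\ell(y,Xv)+c_r\norm{v}_1\bigr]
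\end{align}
for a loss $\ell$, a search domain $D\subset\Reals^p$ and a tuning
parameter $c_r>0$.  Neither $\ell$ nor $D$ has to be convex.  The main
result of Chi \cite[Proposition~2.2]{chi:l1} bounds the $\ell_2$-norm of
$d=\hb-\beta$ by an explicit multiple of $\sqrt{s/n}$ when the columns of
$X$ are weakly correlated.

The difficulty is to pass from $\norm{Xd}_2$ to $\norm{d}_2$.  Let $u$
and $w$ be the parts of $d$ on and off $\spt(\beta)$, so that
\begin{align}\label{eq:split}
  \norm{Xd}_2^2=\norm{Xu}_2^2+2\langle Xu,Xw\rangle+\norm{Xw}_2^2.
\end{align}
There are two standard ways to proceed.  One applies coherence to all
three terms (cf.\ \cite{det}, \cite[(3.3)]{brt},
\cite[Lemma~2.17]{rh}).  This is short, but in general it needs a
stronger coherence condition than Chi's.  The other discards the last
term (cf.\ \cite[Lemma~2]{lounici}, \cite[Section~4]{brt}).  This
controls only $\norm{u}_2$, so a second stage is needed for the
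remaining coordinates.  Chi takes the second way.  He bounds the error on
supersets of $\spt(\beta)$, using a lemma, proved by contradiction, on
the sign of a cross term.  He then sorts the coordinates of $w$, applies
the bound to two different sets, and treats the rest by Lemma~3.1 of
Cand\`es and Tao \cite{ct}.  For linear models, other two-stage arguments
appear in \cite{lounici,cwx,lc,wzww}; some of them reach sharp coherence
thresholds, which we do not attempt here.

The purpose of this note is to show that the second stage disappears if
one keeps a fixed \emph{fraction} of the last term in \eqref{eq:split}.
The resulting inequality is a convex combination of the two standard
ones.  It costs little enough to hold under Chi's condition, and it
contains all of $\norm{d}_2^2$, so completing a square finishes the
proof.  We have not seen this weighting used before.  The framework is
that of \cite{chi:l0,chi:l1}, and the reduction to a cone at the start of
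the proof is the usual one for the Lasso (cf.\ \cite{btw,brt}).

Section~\ref{sec:main} states and proves both general bounds of
\cite{chi:l1}, using no outside result.  Section~\ref{sec:ex} records
what they give for the maximum likelihood estimator (MLE) and the least
squares estimator (LSE).

\section{Main results}\label{sec:main}
Let $V_1,\ldots,V_p$ be the columns of $X$, all nonzero.  Following
\cite{chi:l1}, we use only one property of $\hb$, namely that it is a
solution $v\in D$ of
\begin{align}\label{eq:ineq}
  G(\psi(Xv)-\psi(X\beta))
  \le 2|\langle\epsilon,\varphi(Xv)-\varphi(X\beta)\rangle|
  -c_r(\norm{v}_1-\norm{\beta}_1).
\end{align}
Here $G:\Reals^n\to\Reals$, $\psi(x)=(\psi_i(x_i))_{i\le n}$ and
$\varphi(x)=(\varphi_i(x_i))_{i\le n}$, for given real functions
$\psi_i$, $\varphi_i$.  For the MLE and the LSE, \eqref{eq:ineq} comes
from comparing the objective in \eqref{eq:est} at $\hb$ and at $\beta$.

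\subsection{Conditions and error bounds}
The three conditions below are Chi's.  The first controls the noise.  Fix
$q\in(0,1)$ and $c_0>0$.

\begin{cond}\label{H1}
  For some constant $c_1>0$, the event
  \[
    E=\bigl\{|\langle\epsilon,\varphi(Xv)-\varphi(X\beta)\rangle|
    \le c_1\sqrt n\,\norm{v-\beta}_1\ \text{ for every }v\in D\bigr\}
  \]
  has probability at least $1-c_0q$.
\end{cond}

The easier of the two bounds assumes curvature in $v$ itself.

\begin{cond}\label{H2}
  For some constant $c_2>0$ and every $v\in D$,
  \[
    G(\psi(Xv)-\psi(X\beta))\ge c_2n\norm{v-\beta}_2^2.
  \]
\end{cond}

\begin{prop}\label{prop:one}
  Assume Conditions \ref{H1} and \ref{H2}, and put $c_r=2c_1\sqrt n$.
  Every random $\hb\in D$ that always solves \eqref{eq:ineq} obeys
  \[
    \prob\bigl\{\norm{\hb-\beta}_2\le(4c_1/c_2)\sqrt{s/n}\bigr\}
    \ge1-c_0q.
  \]
\end{prop}

The main bound assumes curvature only in $Xv$.

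\begin{cond}\label{H3}
  For some constant $c_3>0$ and every $v\in D$,
  \[
    G(\psi(Xv)-\psi(X\beta))\ge c_3\norm{X(v-\beta)}_2^2.
  \]
\end{cond}

The design then enters through
\[
  \mu_X=\max_{i\ne j}\frac{|V_i^\top V_j|}{\norm{V_i}_2\norm{V_j}_2},
  \qquad
  a_X=\min_i\frac{\norm{V_i}_2^2}{n},
  \qquad
  b_X=\max_i\frac{\norm{V_i}_2^2}{n}.
\]

\begin{prop}\label{prop:two}
  Assume Conditions \ref{H1} and \ref{H3}.  Let $\tau>0$ satisfy
  \begin{align}\label{eq:coh}
    a_X+b_X\mu_X>2(3+4\tau)\,s\,b_X\mu_X,
  \end{align}
  and put
  \begin{align}\label{eq:kappa}
    c_r=2(1+1/\tau)c_1\sqrt n,\qquad
    \kappa=\frac{2(2+1/\tau)\sqrt{5+2\tau}}{a_X+b_X\mu_X}
    \times\frac{c_1}{c_3}.
  \end{align}
  Every random $\hb\in D$ that always solves \eqref{eq:ineq} obeys
  \[
    \prob\bigl\{\norm{\hb-\beta}_2\le\kappa\sqrt{s/n}\bigr\}\ge1-c_0q.
  \]
\end{prop}

Proposition~\ref{prop:one} is Proposition~2.1 of \cite{chi:l1}, and
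Proposition~\ref{prop:two} contains Proposition~2.2 of \cite{chi:l1}.
Indeed, the hypotheses, the tuning parameter and the probability are the
same; the inequality $a_X+b_X\mu_X>6sb_X\mu_X$, also listed there,
follows from \eqref{eq:coh}.  Chi's constant $\kappa_r$ is $\kappa$ with
$2\sqrt{5+2\tau}$ replaced by $3\sqrt{2+(1+2\tau)^2}$.  The squares of
these two factors are $20+8\tau$ and $27+36\tau+36\tau^2$, so
$\kappa<\kappa_r$ for every $\tau>0$.

\subsection{Proofs}\label{ssec:proofs}
We show that both bounds hold everywhere on $E$.  Write
$d=\hb-\beta=u+w$, with $u$ supported on $\spt(\beta)$ and $w$ on its
complement.  Then $\norm{u}_1\le\sqrt s\,\norm{u}_2$ and
\[
  \norm{\hb}_1=\norm{\beta+u}_1+\norm{w}_1
  \ge\norm{\beta}_1-\norm{u}_1+\norm{w}_1.
\]
Hence, on $E$, inequality \eqref{eq:ineq} gives
\begin{align}\label{eq:basic}
  G(\psi(X\hb)-\psi(X\beta))
  \le(c_r+2c_1\sqrt n)\norm{u}_1-(c_r-2c_1\sqrt n)\norm{w}_1.
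\end{align}

\begin{proof}[Proof of Proposition \ref{prop:one}]
  By \eqref{eq:basic} and Condition \ref{H2},
  $c_2n\norm{d}_2^2\le4c_1\sqrt n\,\norm{u}_1
  \le4c_1\sqrt{ns}\,\norm{d}_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
  Put
  \[
    m=b_X\mu_X,\qquad a=a_X+m,\qquad L=1+2\tau,\qquad
    R=\frac{2(2+1/\tau)c_1}{a\,c_3}\sqrt{\frac sn}.
  \]
  By Condition \ref{H3}, the left side of \eqref{eq:basic} is at least
  $c_3\norm{Xd}_2^2\ge0$.  Therefore
  \begin{align}\label{eq:cone}
    \norm{w}_1\le L\norm{u}_1
    \qquad\text{and}\qquad
    \norm{Xd}_2^2/n\le aR\norm{u}_2.
  \end{align}

  Since $\norm{V_i}_2^2/n\ge a-m$, and $|V_i^\top V_j|/n\le m$ for
  $i\ne j$, we have
  \[
    d_id_jV_i^\top V_j/n\ \ge\ a\,d_i^2\,\mathbf 1\{i=j\}-m|d_i||d_j|
    \qquad\text{for all }i,j.
  \]
  Sum these inequalities, with weight $\theta=1/(L+4)$ when $i$ and $j$
  both lie outside $\spt(\beta)$, and weight $1$ otherwise.  The left
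  sides add up to $[\norm{Xd}_2^2-(1-\theta)\norm{Xw}_2^2]/n$, so
  \begin{align}\label{eq:key}
    \norm{Xd}_2^2/n\ \ge\ a\bigl(\norm{u}_2^2+\theta\norm{w}_2^2\bigr)
    -m\bigl(\norm{u}_1^2+2\norm{u}_1\norm{w}_1+\theta\norm{w}_1^2\bigr).
  \end{align}
  Hypothesis \eqref{eq:coh} says that $ms(1+2L)<a/2$, and in particular
  $msL<a/4$.  Thus, by the first part of \eqref{eq:cone}, the term
  subtracted in \eqref{eq:key} is at most
  \[
    ms(1+2L+\theta L^2)\norm{u}_2^2
    \le a\Bigl(\frac12+\frac{\theta L}4\Bigr)\norm{u}_2^2
    =a\Bigl(\frac34-\theta\Bigr)\norm{u}_2^2.
  \]
  It follows that
  $\norm{Xd}_2^2/n\ge a(\theta\norm{d}_2^2+\norm{u}_2^2/4)$.  By the
  second part of \eqref{eq:cone},
  \[
    \theta\norm{d}_2^2\le R\norm{u}_2-\norm{u}_2^2/4\le R^2.
  \]
  That is, $\norm{d}_2\le R\sqrt{L+4}=\kappa\sqrt{s/n}$.
\end{proof}

\subsection{Comments on the weight and the constant}
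The proofs are complete, and nothing in this subsection is needed for
them.

Inequality \eqref{eq:key} holds for every $\theta\in[0,1]$, and its
endpoints are the two standard inequalities of the Introduction.  At
$\theta=1$ the argument needs $ms(1+L)^2<a$, which \eqref{eq:coh}
guarantees only when $\tau\le1/\sqrt2$.  At $\theta=0$ it gives
$\norm{u}_2\le2R$, with $\norm{w}_2$ still to be estimated.  The
quickest second stage we know replaces $\spt(\beta)$ by the positions of
the $s$ largest $|d_i|$ and interpolates between $\ell_1$ and
$\ell_\infty$ on the other coordinates, as in
\cite[(2.9)]{lc}.  Combined with $\theta=0$, this yields
$2R\sqrt{1+L}$.  That bound has the same order in $\tau$ as ours, but for
small $\tau$ it exceeds Chi's bound $\frac32R\sqrt{2+L^2}$.  A weight of
order $1/L$ avoids both problems, because it makes the cost
$\theta L^2$ of the off-support block comparable to the cost $2L$ already
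paid for the cross term.

The short proof loses little: for no $\tau>0$ does
Proposition~\ref{prop:two} remain true with $\kappa/11$ in place of
$\kappa$.  To see this, take $n=\lfloor4L\rfloor+3$, $p=n+1$ and $s=1$.
Give all columns length $\sqrt n$, and let $V_2,\ldots,V_p$ be the
vertices of a regular simplex centered at $0$ in the orthogonal
complement of $V_1$.  Then $m=1/(n-1)$ and $a=n/(n-1)$, and
\eqref{eq:coh} holds because $n>2+4L$.  Let $G=\norm{\cdot}_2^2$ and let
$\psi$, $\varphi$ be the identity, so that we may take $c_3=1$.  Given
$c_1>0$, set
\[
  x=\frac{(2+1/\tau)c_1}{\sqrt n},\qquad
  \beta=(x,0,\ldots,0)^\top,\qquad
  \hb=\frac{Lx}{2n}(0,1,\ldots,1)^\top,
\]
with $D=\{\beta,\hb\}$ and $\epsilon=\pm c_1(1+L/2)V_1/\sqrt n$, the sign
being random.  As $Xd=-xV_1$, we have
$|\langle\epsilon,Xd\rangle|=c_1\sqrt n\,\norm{d}_1$.  So Condition
\ref{H1} holds, and both sides of \eqref{eq:ineq} equal $nx^2$ at
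$v=\hb$.  Since $n\le7L$ and $a>1$,
\[
  \norm{d}_2^2=x^2\Bigl(1+\frac{L^2}{4n}\Bigr)
  \ge\frac{x^2(L+4)}{28}
  =\frac{a^2\kappa^2}{112\,n}>\frac{\kappa^2}{11^2\,n}.
\]

\section{Consequences for the MLE and the LSE}\label{sec:ex}
Because the hypotheses are unchanged, every application of Proposition~2.2
of \cite{chi:l1} holds with $\kappa$ in place of $\kappa_r$.  We recall
two; the verifications of the conditions are from \cite{chi:l0,chi:l1}.
Let $X_i^\top$ be the rows of $X$ and $I$ an interval.  Suppose that
\[
  \beta\in D\subset\{v\in\Reals^p:X_i^\top v\in I\text{ for all }i\},
\]
that the minimum in \eqref{eq:est} is attained, and that $\tau$ and $c_r$
are as in \eqref{eq:coh} and \eqref{eq:kappa}.

\subsection{Exponential linear models}
Let the $y_i$ be independent, with densities $\exp\{ty_i-\Lambda(t)\}$
at $t=X_i^\top\beta$ relative to a fixed measure.  Assume that $I$ lies
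in the interior of the natural parameter space and that
$\lambda=\inf_I\Lambda''>0$.  Put
$\epsilon_i=y_i-\Lambda'(X_i^\top\beta)$.  The regularized MLE has loss
$\ell(y,z)=\sum_i[\Lambda(z_i)-y_iz_i]$, and so it solves
\eqref{eq:ineq} with
\[
  G(x)=\sum_ix_i,\qquad
  \psi_i(t)=\Lambda(t)-\Lambda'(X_i^\top\beta)t,\qquad
  \varphi_i(t)=t/2.
\]
Taylor's formula gives Condition \ref{H3} with $c_3=\lambda/2$.  Suppose
also that
$\prob\{|z^\top\epsilon|>t\norm{z}_2\}\le c_\epsilon e^{-t^2/(2\sigma^2)}$
for all $t\ge0$ and $z\in\Reals^n$.  A union bound over
$z=V_1,\ldots,V_p$, with $t=\sigma\sqrt{2\ln(p/q)}$, gives Condition
\ref{H1} with $c_0=c_\epsilon$ and $c_1=\sigma\sqrt{b_X\ln(p/q)/2}$.
Hence, with probability at least $1-c_\epsilon q$,
\[
  \norm{\hb-\beta}_2\le
  \frac{2(2+1/\tau)\sqrt{5+2\tau}}{a_X+b_X\mu_X}\times
  \frac\sigma\lambda\sqrt{\frac{2b_Xs\ln(p/q)}{n}}.
\]

\subsection{Analytic models}
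The regularized LSE has loss $\ell(y,z)=\norm{y-f(z)}_2^2$.  Expanding
the square shows that it solves \eqref{eq:ineq} with
$G=\norm{\cdot}_2^2$ and $\psi_i=\varphi_i=f$.  If
$|f(t)-f(t')|\ge\delta|t-t'|$ on $I$ for some $\delta>0$, then Condition
\ref{H3} holds with $c_3=\delta^2$.  Proposition~\ref{prop:two} then
applies with any $c_1$ that is admissible in Condition \ref{H1}.  For
analytic $f$, such values are obtained from power series expansions in
\cite[Section~5]{chi:l0} and \cite[Section~3.2]{chi:l1}.

\end{document}
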